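\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Global Convergence for Mean-Variance Optimization in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steady-state mean-variance criterion of a Markov decision process
(MDP) cannot be optimized by dynamic programming directly. Xia and Ma
showed that it can be optimized globally by solving at most
$2|\mathcal D|+1$ standard MDPs, where $\mathcal D$ is the policy
space. In this paper, we give a short and self-contained proof of
their theorem. We assign to every pseudo mean a fixed integer rank
between $-|\mathcal D|$ and $|\mathcal D|$, and observe that each
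iteration eliminates a rank from the search domain. This replaces the
count of deleted policies and deleted intervals in the original
proof. The same argument covers the accelerated algorithm, inexact
inner solutions, and variance minimization. An explicit example
attains the bound for every value of $|\mathcal D|$.
\end{abstract}

\noindent\textbf{Keywords}: Markov decision process, mean-variance
optimization, pseudo mean, global convergence, iteration bound

\section{Introduction}\label{section_intro}
Since the work of \cite{Markowitz52}, trading mean against variance
has been a standard way to express an attitude to risk. In a Markov
decision process (MDP), the steady-state variance measures deviations
from a mean that depends on the whole policy. It is therefore not the
long-run average of a fixed cost function, and the usual optimality
equation does not apply.

One line of research handles this difficulty by mathematical
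programming over state-action frequencies. \cite{Filar89} formulated
variance-penalized MDPs as nonlinear programs, and \cite{Sobel94} and
\cite{Chung94} studied the computation of Pareto optima.
\cite{Huang94} reduced several mean-variance problems to a parametric
linear program, which yields optimal policies constructively.

Another line replaces the true mean by a free parameter, called the
pseudo mean, so that the inner problem is a standard MDP.
\cite{Xia16,Xia20} developed locally convergent policy iteration
methods on this basis. \cite{XiaMa23} obtained a global algorithm, in
which each inner solution excludes an interval of pseudo means. Their
main theorem states that this algorithm reaches a global optimum in
finitely many iterations, and its corollary bounds their number by
$2|\mathcal D|+1$, where $\mathcal D$ is the policy space. The same
factor appears in the bound of \cite{Ma25} for Sharpe ratio
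optimization.

The proof of \cite{XiaMa23}, for which we refer throughout to the
arXiv version, is the closest earlier argument that we know. It shows
that every iteration deletes either a policy or one of the intervals
that make up the search domain, and counts the two kinds of deletion
separately. The second count needs care, because intervals are
created as well as deleted. The original text asserts that there are
at most $|\mathcal D|+1$ intervals and leaves the verification to the
reader. To complete it, one has to determine which iterations can
split an interval and add up the intervals created over the whole run.

In this paper, we prove the theorem and its bound without counting
intervals. We use one integer-valued function of the pseudo mean,
fixed before the algorithm starts. It has at most $2|\mathcal D|+1$
values, and its image on the search domain loses a value at every
iteration. The termination proof is then a single paragraph. We retain
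three ingredients of the earlier work: the pseudo variance identity of
\cite{Xia16}, and the dominance inequality and the use of midpoint
symmetry from \cite{XiaMa23}. Each is derived below in a line or two.
Our contribution is the rank argument.

The remaining sections are arranged as follows.
Section~\ref{section_model} fixes the model.
Section~\ref{section_result} states the algorithm and proves the
theorem. Section~\ref{section_example} works out an example that
attains the bound, and Section~\ref{section_conclusion} concludes.

\section{Problem Formulation}\label{section_model}
Let an MDP have a finite state space $\mathcal S$, a finite nonempty
action set in each state, transition probabilities $p(j|i,a)$, and
rewards $r(i,a)$. The smallest and largest rewards are $\underline r$
and $\overline r$. We write $\mathcal D$ for the finite set of
stationary deterministic policies. As in \cite{XiaMa23}, every
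$d\in\mathcal D$ is assumed to induce a unichain, so it has a unique
stationary distribution $\pi^d$. Its \emph{mean} and
\emph{steady-state variance} are
\begin{equation*}
\mu^d:=\sum_{i\in\mathcal S}\pi^d(i)\,r(i,d(i)),\qquad
\sigma^d:=\sum_{i\in\mathcal S}\pi^d(i)\,[r(i,d(i))-\mu^d]^2 .
\end{equation*}
We call a real number \emph{a mean} if it equals $\mu^d$ for some
$d\in\mathcal D$. All means lie in $[\underline r,\overline r]$. Given
a weight $\beta\geq0$, the \emph{mean-variance optimization} problem is
\begin{equation}\label{eq_problem}
\min_{d\in\mathcal D}\eta^d,\qquad\text{where }\
\eta^d:=\beta\sigma^d-\mu^d .
\end{equation}

\section{Main Results}\label{section_result}
For a \emph{pseudo mean} $y\in\mathbb R$, let $\mathcal M(y)$ be the
standard average-cost MDP with the same transitions and with cost
$\beta[r(i,a)-y]^2-r(i,a)$. The average cost of policy $d$ in
$\mathcal M(y)$ is
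\begin{equation}\label{eq_pseudo}
\sum_{i\in\mathcal S}\pi^d(i)\left\{\beta[r(i,d(i))-y]^2-r(i,d(i))\right\}
=\eta^d+\beta(y-\mu^d)^2 .
\end{equation}
To see this, write $r-y=(r-\mu^d)+(\mu^d-y)$ and note that the cross
term averages to zero.

We define the \emph{rank} of $y$ as the number of policies with mean
below $y$ minus the number with mean above $y$:
\begin{equation}\label{eq_rank}
\rho(y):=\sum_{d\in\mathcal D}\sgn(y-\mu^d)\ \in\
\{-|\mathcal D|,\dots,|\mathcal D|\},
\end{equation}
where $\sgn0=0$.

\begin{lemma}[Rank separation]\label{lemma_rank}
If $y<z$ and $[y,z]$ contains a mean, then $\rho(y)<\rho(z)$. In
particular, a mean shares its rank with no other point.
\end{lemma}

\begin{proof}
From $y$ to $z$, no term of \eqref{eq_rank} decreases, and a term
with $\mu^d\in[y,z]$ increases.
\end{proof}

Algorithm~\ref{algo1} is the algorithm of \cite{XiaMa23}, with the
quantities of each iteration indexed by $l$. The domain $\mathbb Y_l$
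is a finite union of intervals, which need not be closed. The rank is
used only in the analysis and is never computed.

\begin{algorithm}[htbp]
\caption{The global algorithm of \cite{XiaMa23}.}\label{algo1}
\begin{algorithmic}[1]
\State Start with $\mathbb Y_0=[\underline r,\overline r]$ and $l=0$.
\While{$\mathbb Y_l\neq\varnothing$}
\State Let $I_l$ be the rightmost maximal interval of $\mathbb Y_l$,
and $y_l$ its midpoint.
\State Find any optimal policy $d_l\in\mathcal D$ of $\mathcal M(y_l)$,
and put $m_l=\mu^{d_l}$.
\State Put $J_l=\{y\in\mathbb R:|y-y_l|\leq|m_l-y_l|\}$ and
$\mathbb Y_{l+1}=\mathbb Y_l\setminus J_l$.
\State Increase $l$ by one.
\EndWhile
\State \Return a policy with the least $\eta^{d_k}$ among
$d_0,\dots,d_{l-1}$, and this value.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{XiaMa23}, Theorem~1 and Corollary~1]\label{theorem1}
Algorithm~\ref{algo1} stops after at most $2|\mathcal D|+1$ iterations
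and returns a global optimum of \eqref{eq_problem}.
\end{theorem}

\begin{proof}
There are at most $2|\mathcal D|+1$ ranks, so the bound follows if
each iteration eliminates one, that is, if
$\rho(\mathbb Y_{l+1})\subsetneq\rho(\mathbb Y_l)$. Suppose that the
rank of $y_l$ is not eliminated, and take $z\in\mathbb Y_{l+1}$ with
$\rho(z)=\rho(y_l)$. No earlier interval $J_k$ meets the segment from
$y_l$ to $z$: it contains neither end, so it would lie strictly
between them together with the mean $m_k\in J_k$, contrary to
Lemma~\ref{lemma_rank}. Hence $z\in I_l$. Since $z\notin J_l$, the
point $m_l$ is closer than $z$ to the midpoint $y_l$ of $I_l$, so
$m_l\in I_l$ too. Thus $m_l\in\mathbb Y_l\setminus\mathbb Y_{l+1}$,
and its rank, which no other point has, is eliminated.

At termination the domain is empty, so the mean of any given policy
$d$ lies in some $J_l$. By \eqref{eq_pseudo} and the optimality of
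$d_l$ in $\mathcal M(y_l)$,
\begin{equation}\label{eq_dominance}
\eta^{d_l}-\eta^d\leq\beta\left[(y_l-\mu^d)^2-(y_l-m_l)^2\right]\leq0 .
\end{equation}
The returned policy is therefore at least as good as $d$.
\end{proof}

This is the whole proof. The rest of the section records what else
the same argument gives.

\medskip
\noindent\textbf{Remark~1.} We never used that $I_l$ is rightmost, so
any maximal interval of $\mathbb Y_l$ may be selected. We may also sum
over the distinct means in \eqref{eq_rank}. If there are $N$ of them,
the bound becomes $2N+1$.

\medskip
\noindent\textbf{Remark~2.} The first paragraph of the proof uses no
property of $d_l$ except that $m_l$ is a mean. Suppose that each $d_l$
is only $\varepsilon$-optimal in $\mathcal M(y_l)$, while $m_l$ and
$\eta^{d_l}$ are evaluated exactly. The iteration bound is unchanged,
and \eqref{eq_dominance} becomes $\eta^{d_l}-\eta^d\leq\varepsilon$.
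The output is thus $\varepsilon$-optimal for \eqref{eq_problem}.

\medskip
\cite{XiaMa23} also proposed an accelerated version, Algorithm~1-Plus,
which removes the half-line $(-\infty,-\eta^{d_l}]$ along with $J_l$.

\begin{corollary}\label{corollary_plus}
Theorem~\ref{theorem1} holds for Algorithm~1-Plus.
\end{corollary}

\begin{proof}
A half-line that contains neither end of a segment does not meet it,
so the termination argument applies as before. If $\mu^d$ lies in
some $J_l$, then \eqref{eq_dominance} holds. Otherwise
$\mu^d\leq-\eta^{d_l}$ for some $l$, and
$\eta^d\geq-\mu^d\geq\eta^{d_l}$.
\end{proof}

\noindent\textbf{Remark~3.} To minimize the variance alone, run
Algorithm~\ref{algo1} with inner cost $[r(i,a)-y]^2$ and with
$\sigma^d$ in place of $\eta^d$. The average cost is then
$\sigma^d+(y-\mu^d)^2$, and the proof of Theorem~\ref{theorem1}
applies with $\beta=1$ in \eqref{eq_dominance}.

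\section{Numerical Example}\label{section_example}
\cite{XiaMa23} illustrate a worst case with two policies by a diagram.
Here we give an explicit MDP with $|\mathcal D|=n$, for any $n\geq1$,
on which Algorithm~\ref{algo1} takes exactly $2n+1$ iterations.

There are three states, and every transition leads to state~3.
States~1 and~2 have one action each, with rewards $0$ and $1$. Put
$c_k=1-2^{-k}$ for $k=0,\dots,n$. State~3 has actions $k=1,\dots,n$,
and action $k$ has reward $c_k$. Thus $\mathbb Y_0=[0,1]$, and the
policy using action $k$ has mean $c_k$ and variance zero. Take
$\beta=2^{n+1}$ and $\delta=1/(2\beta)$.

Up to a term independent of $k$, the average cost of this policy in
$\mathcal M(y)$ is $\beta(y+\delta-c_k)^2$. The optimal action is
therefore the one whose reward is nearest to $y+\delta$. Consecutive
values $c_k$ differ by at least $4\delta$. Hence action $k$ is the
unique optimum for $(c_{k-1}+c_k)/2\leq y\leq c_k$, and action $n$ is
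the unique optimum for $y\geq c_n$.

It follows that the first $n$ iterations select the pseudo means
$c_1,\dots,c_n$ and remove only these points. The next iteration
removes $[c_n,1]$, and the last $n$ remove $[c_{k-1},c_k]$ for
$k=n,\dots,1$. The total is $2n+1$. Table~\ref{table_run} shows the
run for $n=2$, where the five ranks are eliminated one at a time.

\begin{table}[htbp]
\centering
\caption{The run of Algorithm~\ref{algo1} for $n=2$ and $\beta=8$.}\label{table_run}
\medskip
\begin{tabular}{cccccc}
\toprule
$l$ & $I_l$ & $y_l$ & $m_l$ & $J_l$ & rank eliminated\\
\midrule
0 & $[0,1]$     & $1/2$ & $1/2$ & $\{1/2\}$   & $-1$\\
1 & $(1/2,1]$   & $3/4$ & $3/4$ & $\{3/4\}$   & $1$\\
2 & $(3/4,1]$   & $7/8$ & $3/4$ & $[3/4,1]$   & $2$\\
3 & $(1/2,3/4)$ & $5/8$ & $3/4$ & $[1/2,3/4]$ & $0$\\
4 & $[0,1/2)$   & $1/4$ & $1/2$ & $[0,1/2]$   & $-2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}\label{section_conclusion}
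We have reproved the global convergence theorem of \cite{XiaMa23},
with its iteration bound, by means of one decreasing quantity. The
number of intervals in the search domain may rise or fall, but the
number of ranks falls at every iteration. The bound $2|\mathcal D|+1$
is the number of integers from $-|\mathcal D|$ to $|\mathcal D|$, and
Section~\ref{section_example} shows that it cannot be lowered as a
function of $|\mathcal D|$.

The MDP enters the proof only through \eqref{eq_pseudo}, the
finiteness of $\mathcal D$, and a known interval containing the means.
The argument therefore applies to any finite family of reward
distributions with finite variances for which such an interval is
known and the inner problem can be solved. Since $|\mathcal D|$ is
usually exponential in the number of states, it would be interesting
to determine the worst-case number of iterations in terms of the
numbers of states and actions. Our argument does not settle this.

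\end{document}
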